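# A Simple Proof for Sufficient Dimension Reduction via Hellinger Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Hong, Kim and Song (2024) states that, in a single-index model, a projection of the predictor has the largest Hellinger correlation with the response exactly when its direction spans the central subspace. We prove this by completing a square. One identity gives both maximality and uniqueness, with no appeal to the data processing inequality or to Jensen's inequality. The argument also covers noiseless responses. We then give an elementary proof of the accompanying consistency theorem. It supplies two steps missing from the published argument and yields almost sure convergence.

## 1. Introduction

Regression with many predictors becomes easier when the response depends on only a few linear combinations of them. Sufficient dimension reduction (SDR) looks for these combinations. For a response $Y\in\mathbb R$ and a predictor $X\in\mathbb R^p$, the column space of a matrix $\mathbf B$ is a *dimension reduction subspace* if

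$$Y\perp\!\!\!\perp X\mid \mathbf B^\top X .$$

A dimension reduction subspace contained in all the others is the *central subspace* $\mathscr S_{Y|X}$.

Classical estimators of this subspace use inverse regression (Li, 1991) or forward regression (Xia et al., 2002). A third group maximizes a measure of dependence between $\mathbf B^\top X$ and $Y$. The measures used include Kullback–Leibler information (Yin & Cook, 2005), squared-loss mutual information (Suzuki & Sugiyama, 2013), distance covariance (Sheng & Yin, 2013), the Hilbert–Schmidt independence criterion (Zhang & Yin, 2015) and Rényi divergence (Iaci & Sriram, 2025).

Hong, Kim and Song (2024), hereafter HKS, use the Hellinger correlation of Geenens and Lafaye de Micheaux (2022). Their Theorem 3.1 identifies a one-dimensional central subspace as the unique maximizer of this correlation. Their Theorems 3.2 and 3.3 state that the sample criterion and its maximizer are consistent.

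This article reduces the identification theorem to one formula. Let $\mathcal B(\alpha)$ be the Bhattacharyya affinity of $(\alpha^\top X,Y)$, of which the Hellinger correlation is a decreasing function. Let $w_\alpha^2$ be the ratio of the joint density of this pair to the product of its marginal densities. If $\eta_0$ is the true direction, then

$$\mathcal B(\alpha)-\mathcal B(\eta_0)=\frac12\int\frac{(w_\alpha-w_{\eta_0})^2}{w_\alpha}\,dP_X\,dP_Y .$$

The formula takes one line to verify, and both assertions of the theorem follow from it.

Since consistency is the final aim of HKS, we prove their other two theorems as well, and keep their numbering. This part is longer than their printed argument, which is incomplete. We know of no earlier complete proof of their Theorem 3.3.

Section 2 reviews the earlier proofs and fixes notation. Section 3 contains the results and their proofs. Section 4 discusses their scope.

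## 2. Background and Motivation

### 2.1 SDR through dependence measure

HKS obtain maximality by citing the data processing inequality (Kinney & Atwal, 2014). For uniqueness, they distinguish whether two projections are monotonically related and apply Jensen's inequality to a triple integral. They take equality there to force the density ratio of $(\eta_0^\top X,Y)$ to be $1$. In fact it forces only that this ratio be a function of $(\alpha^\top X,Y)$.

That step can be repaired by the classical link between $f$-divergences and sufficiency (Csiszár, 1967; Liese & Vajda, 2006). One identifies the projected density ratio as a conditional expectation, applies the conditional Jensen inequality, and analyzes its equality case. This is the shortest earlier route that we know. Zheng, Lin and Huang (2022, Lemma 2.1) state the resulting criterion for SDR under positive densities. Our proof replaces all three steps by the expansion of $(w-v)^2/w$.

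### 2.2 Copula and f-divergence

Let $P$ be the law of $(X,Y)$, and let $Q=P_X\otimes P_Y$. For $\alpha$ in the unit sphere $\mathbb S^{p-1}$, let $P_\alpha$ and $Q_\alpha$ be their images under $(x,y)\mapsto(\alpha^\top x,y)$. Put

$$r_\alpha=\frac{dP_\alpha}{dQ_\alpha},\qquad w_\alpha(x,y)=\sqrt{r_\alpha(\alpha^\top x,y)} .$$

If $P_\alpha$ has a singular part, then $r_\alpha$ denotes the density of the absolutely continuous part, set equal to $\infty$ on a $Q_\alpha$-null set carrying the singular part. We use $1/\infty=0$.

The *Bhattacharyya affinity* is $\mathcal B(\alpha)=\int\sqrt{r_\alpha}\,dQ_\alpha\in[0,1]$. The $f$-divergence $1-\mathcal B(\alpha)$ is the squared Hellinger distance between $P_\alpha$ and $Q_\alpha$. Since $\sqrt r=r/\sqrt r$, the definition gives

$$P(w_\alpha=0)=0,\qquad \mathcal B(\alpha)=\int w_\alpha\,dQ=\int\frac1{w_\alpha}\,dP. \tag{1}$$

Suppose that $\alpha^\top X$ and $Y$ have continuous distribution functions $F_\alpha$ and $F_Y$. Their *copula* is the law of $U=(F_\alpha(\alpha^\top X),F_Y(Y))$. This change of variables is almost surely invertible and sends $Q_\alpha$ to the uniform law on $[0,1]^2$. Hence the copula has a density exactly when $P_\alpha\ll Q_\alpha$. Write $c$ for that density, with the same convention on a singular part. Then (1) becomes

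$$\mathcal B(\alpha)=\int_{[0,1]^2}\sqrt{c(u)}\,du=\mathrm E\,c(U)^{-1/2}. \tag{2}$$

### 2.3 Hellinger correlation

The Hellinger correlation is $H(\alpha^\top X,Y)=h(\mathcal B(\alpha))$, where

$$h(x)=\frac{2\sqrt{x^4+s-2}}{x^2}=2\sqrt{\frac{s-1}{s+2}},\qquad s=\sqrt{4-3x^4}.$$

The second form shows that $h$ is continuous and decreases strictly from $h(0)=1$ to $h(1)=0$. An estimate of the affinity may exceed $1$, so we set $h(x)=0$ for $x>1$.

## 3. Main Results

As in HKS, we consider the single-index model

$$Y=g(\eta_0^\top X,\varepsilon), \tag{3}$$

where $g$ is measurable, $\varepsilon$ is independent of $X$, and $\eta_0\in\mathbb S^{p-1}$ spans the central subspace. In particular, $\mathrm{Span}(\eta_0)$ is the only one-dimensional dimension reduction subspace.

HKS assume that $X$ and $Y$ have continuous distributions, and they work with joint densities. Accordingly, in the sample-level results we assume that **$X$ has a Lebesgue density and $Y$ has a continuous distribution function**. We need no joint density of $(X,Y)$, and no smoothness, positivity or moment conditions.

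### 3.1 Method

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, with $n\ge3$. For a direction $\alpha$, put $S_i=\alpha^\top X_i$. The normalized ranks and their nearest-neighbor distances are

$$\hat U_i=\frac{\big(\#\{j:S_j\le S_i\},\ \#\{j:Y_j\le Y_i\}\big)}{n+1},\qquad \hat R_i=\min_{j\ne i}\|\hat U_j-\hat U_i\|_2 .$$

The estimators are

$$\hat{\mathcal B}_n(\alpha)=\frac{2\sqrt{n-1}}n\sum_{i=1}^n\hat R_i,\qquad \hat H_n(\alpha^\top X,Y)=h(\hat{\mathcal B}_n(\alpha)).$$

The estimated direction $\hat\eta_n$ is any minimizer of $\hat{\mathcal B}_n$, or any maximizer of $\hat H_n$, over $\mathbb S^{p-1}$. It exists because both criteria take finitely many values.

### 3.2 Theoretical Results

We begin with the main theorem. HKS use a copula density to define $H$, so case (i) below is their setting. Case (ii) also admits singular copulas, such as those of noiseless models.

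**Theorem 3.1.** *Assume (3), and suppose that either*

*(i) $(\eta_0^\top X,Y)$ has a copula density, or more generally $P_{\eta_0}\ll Q_{\eta_0}$; or*

*(ii) $X$ has a Lebesgue density.*

*Then $H(\alpha^\top X,Y)\le H(\eta_0^\top X,Y)$ for every $\alpha\in\mathbb S^{p-1}$, with equality if and only if $\mathrm{Span}(\alpha)=\mathrm{Span}(\eta_0)$.*

*Proof.* Clearly $\mathcal B(-\eta_0)=\mathcal B(\eta_0)$. Fix $\alpha\ne\pm\eta_0$. We must show that $\mathcal B(\alpha)>\mathcal B(\eta_0)$. Write $w=w_\alpha$ and $v=w_{\eta_0}$.

(i) The law of $Y$ given $X=x$ is its law given $\eta_0^\top X=\eta_0^\top x$, which is $v^2(x,y)P_Y(dy)$. Thus $dP=v^2\,dQ$. Since $P(w=0)=0$, the function $v$ vanishes $Q$-almost everywhere on $\{w=0\}$. Adding the two expressions for $\mathcal B(\alpha)$ in (1), we get

$$2\{\mathcal B(\alpha)-\mathcal B(\eta_0)\}=\int_{w>0}\Big(w+\frac{v^2}w-2v\Big)dQ=\int_{w>0}\frac{(w-v)^2}{w}\,dQ. \tag{4}$$

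If the last integral were zero, then $w=v$ $Q$-almost everywhere, and so $dP=w^2\,dQ$. The law of $Y$ given $X=x$ would then depend on $x$ only through $\alpha^\top x$. This would make $\mathrm{Span}(\alpha)$ a dimension reduction subspace, which it is not.

(ii) The conditional law of $Y$ may now have an additional singular part. So $dP\ge v^2\,dQ$, and the first equality in (4) becomes "$\ge$". If the last integral were zero, we would get $dP\ge w^2\,dQ$. This gives the same contradiction once we know that $w^2\,dQ$ has mass one, that is, $P_\alpha\ll Q_\alpha$.

The vectors $\alpha$ and $\eta_0$ are linearly independent, so $(\alpha^\top X,\eta_0^\top X)$ has a Lebesgue density. The law of $(\alpha^\top X,\eta_0^\top X,\varepsilon)$ is therefore absolutely continuous with respect to the product of its three marginals. Applying $(s,t,e)\mapsto(s,g(t,e))$ to both measures gives $P_\alpha\ll Q_\alpha$. $\square$

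The idea behind (4) comes from the known variational representation of $f$-divergences (Nguyen, Wainwright & Jordan, 2010). For the Hellinger distance, that representation minimizes $\int w\,dQ+\int w^{-1}dP$ over $w$, and (4) is its exact remainder at $w=w_\alpha$. Suzuki and Sugiyama (2013) use an analogous identity for squared-loss mutual information. The proof above relies on neither result.

Some density hypothesis is necessary, even if $Y$ and all projections of $X$ have continuous distribution functions. Let $X$ be uniform on the unit circle, and let $Y=e_1^\top X$. For $\alpha\ne\pm e_1$, the value of $\alpha^\top X$ almost surely leaves two equally likely values of $Y$. Hence the central subspace is $\mathrm{Span}(e_1)$. Yet every $P_\alpha$ is carried by an ellipse or a segment, so $H(\alpha^\top X,Y)=1$ for all $\alpha$.

We now turn to the sample level, where two steps in HKS need justification.

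- They replace ranks by population distribution functions because each nearest-neighbor distance changes by $o_P(1)$. The normalization of $\hat{\mathcal B}_n$ requires an average change of $o_P(n^{-1/2})$.
- They take a limit along the random directions $\hat\eta_n$, although they have convergence only for fixed directions.

One truncation handles both steps. For $T\ge1$, define

$$\hat{\mathcal B}_{n,T}=\frac{2\sqrt{n-1}}n\sum_{i=1}^n\min\Big(\hat R_i,\frac T{\sqrt n}\Big).$$

Call a list of $n$ pairs $(S_i,Y_i)$ *admissible* if the $Y_i$ are distinct and no value occurs more than $p$ times among the $S_i$. We must allow ties because a data-dependent direction can create them.

**Lemma 1.** *(a) We always have $0\le\hat{\mathcal B}_n-\hat{\mathcal B}_{n,T}\le16/T$.*

*(b) If two admissible lists differ in one pair, their values of $\hat{\mathcal B}_{n,T}$ differ by at most $64pT/n$.*

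*Proof.* (a) The open discs with centers $\hat U_i$ and radii $\hat R_i/2$ are disjoint. They lie in the disc of radius $\sqrt2$ about $(\frac12,\frac12)$, so comparing areas gives $\sum_i\hat R_i^2\le8$. Now use $r-\min(r,a)\le r^2/a$ with $a=T/\sqrt n$.

(b) The integer points $z_i=(n+1)\hat U_i$ are distinct, with at most $p$ in any row or column. Put $m=(n+1)T/\sqrt n\ge1$. Let $L$ be the sum of their nearest-neighbor distances, each capped at $m$. Keeping $m$ fixed, we delete the $k$th pair in three moves.

First erase $z_k$. This removes one term of $L$, and it can increase only the terms of points having $z_k$ as a nearest neighbor. Any two such points subtend an angle of at least $60^\circ$ at $z_k$, so there are at most six. Thus $L$ changes by at most $6m$.

Next let $a$ be the first coordinate of $z_k$. Shift every point with first coordinate at least $a$ one unit to the left. Only distances between a shifted and an unshifted point change, each by at most $1$. If the first coordinate of a point differs from $a$ by at least $m+1$, then its distances to the other group are at least $m$ both before and after the shift, so its term is unchanged. Hence at most $p(2m+3)\le5pm$ terms change, each by at most $1$.

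Finally make the corresponding vertical shift, which also changes $L$ by at most $5pm$. The points are now the integer ranks of the shortened list, and $L$ has changed by at most $16pm$ in total.

Two lists that differ only in the $k$th pair have the same shortened list, so their values of $L$ differ by at most $32pm$. Multiplying by $2\sqrt{n-1}/\{n(n+1)\}$ proves (b). $\square$

The packing bound and the bound of six are standard for nearest-neighbor graphs (see Yukich, 1998). Azadkia and Chatterjee (2021) also combine a degree bound with the bounded differences inequality. We use that inequality in the following form (McDiarmid, 1989; Boucheron, Lugosi & Massart, 2013, proof of Theorem 6.2). If $W$ is a function of $n$ independent variables, and changing any one of them changes $W$ by at most $b$, then

$$\mathrm E\,e^{\lambda(W-\mathrm EW)}\le e^{\lambda^2nb^2/8}\qquad(\lambda\in\mathbb R). \tag{5}$$

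The next lemma follows by the symmetrization argument of Vapnik and Chervonenkis (1971). Maurer and Pontil (2019) develop symmetrization for other nonlinear statistics. Write $b_n(\alpha)=\mathrm E\,\hat{\mathcal B}_n(\alpha)$.

**Lemma 2.** *Almost surely, $\sup_{\alpha\in\mathbb S^{p-1}}|\hat{\mathcal B}_n(\alpha)-b_n(\alpha)|\to0$.*

*Proof.* By Lemma 1(a), it suffices to prove for each positive integer $T$ that

$$\Delta_n=\sup_\alpha|\hat{\mathcal B}_{n,T}(\alpha)-\mathrm E\,\hat{\mathcal B}_{n,T}(\alpha)|\to0\quad\text{almost surely}.$$

As the supremum of a jointly Borel function, $\Delta_n$ is measurable on the completed probability space.

Draw a second, independent sample of size $n$. Let $W_\alpha$ be the difference between the values of $\hat{\mathcal B}_{n,T}(\alpha)$ on the two samples. By convexity,

$$\mathrm E\,e^{\sqrt n\Delta_n}\le \mathrm E\sup_\alpha e^{\sqrt n|W_\alpha|}.$$

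For each $i$, toss a fair coin to decide whether to exchange the $i$th observations of the two samples. This preserves their joint law. Now condition on the $2n$ observations as originally drawn.

Almost surely, the $2n$ responses are distinct and no affine hyperplane contains $p+1$ of the predictors. So all the lists that arise are admissible, for every $\alpha$. By Lemma 1(b), one coin changes $W_\alpha$ by at most $128pT/n$. Reversing all the coins changes the sign of $W_\alpha$, so its conditional mean is zero. By (5) with $\lambda=\pm\sqrt n$, the conditional mean of $e^{\sqrt n|W_\alpha|}$ is at most $K=2e^{2048p^2T^2}$.

As a function of the coins, $W_\alpha$ is determined by the ordering, with ties, of the $2n$ projected predictors. This ordering is given by the signs in $\{-,0,+\}$ of $N=\binom{2n}2$ linear forms in $\alpha$.

Let $\phi(N,p)$ be the largest number of sign patterns of $N$ linear forms on $\mathbb R^p$. Each pattern occupies a convex set. A further nonzero form splits this set into at most three parts, and splits it only if it meets the kernel of that form. Hence

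$$\phi(N,p)\le\phi(N-1,p)+2\phi(N-1,p-1),\qquad\phi(0,p)=\phi(N,0)=1.$$

Induction gives $\phi(N,p)\le(2N+1)^p$, which for our $N$ is at most $(2n)^{2p}$.

Bounding the supremum by a sum over the orderings, and then using Markov's inequality, we obtain

$$\Pr(\Delta_n>\delta)\le K(2n)^{2p}e^{-\delta\sqrt n}\qquad(\delta>0).$$

This is summable in $n$, so the Borel–Cantelli lemma completes the proof. $\square$

We next compute the limit for a fixed direction. With known marginals, this limit is classical (Yukich, 1998; Leonenko, Pronzato & Savani, 2008). For ranks, Pál, Póczos and Szepesvári (2010) treat dimensions three and higher, and Geenens and Lafaye de Micheaux (2022) indicate an empirical process argument in dimension two. Tran and Han (2024) and Yang, Azadkia and Wang (2025) make related comparisons between ranks and copula observations for other statistics.

We use the differentiation theorem for measures (Rudin, 1987, Theorems 7.14 and 7.15). Let $\mu$ be a probability measure on $\mathbb R^2$, and let $c$ be its Lebesgue density, set to $\infty$ on the singular part. For $\mu$-almost every $u$,

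$$\lim_{r\downarrow0}\frac{\mu\{u':\|u'-u\|_2<r\}}{\pi r^2}=c(u). \tag{6}$$

**Theorem 3.2.** *For every $\alpha\in\mathbb S^{p-1}$, we have $b_n(\alpha)\to\mathcal B(\alpha)$, and $\hat H_n(\alpha^\top X,Y)\to H(\alpha^\top X,Y)$ almost surely.*

*Proof.* The second assertion follows from the first, Lemma 2 and the continuity of $h$.

Let $U_i=(F_\alpha(S_i),F_Y(Y_i))$, with law $\mu$, and let $R_1=\min_{j\ne1}\|U_j-U_1\|_2$. Almost surely, the $U_i$ have the same ranks as the pairs $(S_i,Y_i)$. Fix $T\ge1$, and condition on $U_1=u$, where $u\in(0,1)^2$ satisfies (6). For $t>0$,

$$\Pr(\sqrt nR_1\ge t\mid U_1=u)=\big(1-\mu\{u':\|u'-u\|_2<t/\sqrt n\}\big)^{n-1}\to e^{-\pi c(u)t^2}. \tag{7}$$

To pass to ranks, define for $k=1,2$

$$\hat G_k(s)=\frac{\#\{i:U_{ik}\le s\}}{n+1},\qquad \psi_k(t)=\sqrt n\,\big\{\hat G_k(u_k+t/\sqrt n)-\hat G_k(u_k)\big\}.$$

The marginals of $\mu$ are uniform. So, for fixed $t$ and large $n$, the number of indices $i\ne1$ counted in this increment is binomial with parameters $n-1$ and $|t|/\sqrt n$. Thus $\psi_k(t)$ has mean tending to $t$ and variance at most $|t|/\sqrt n$. Since $\psi_k$ is nondecreasing, convergence on finite grids gives

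$$\delta_n=\max_k\sup_{|t|\le T}|\psi_k(t)-t|\to0\quad\text{in probability}.$$

Applied coordinatewise, $(\psi_1,\psi_2)$ sends $V_j=\sqrt n(U_j-U_1)$ to $\hat V_j=\sqrt n(\hat U_j-\hat U_1)$. If $V_j\in[-T,T]^2$, then $\|\hat V_j-V_j\|_2\le2\delta_n$. Otherwise $\|V_j\|_2>T$, and monotonicity gives $\|\hat V_j\|_2\ge T-\delta_n$. Capping the norms at $T$ and minimizing over $j\ne1$, we find

$$|\min(\sqrt n\hat R_1,T)-\min(\sqrt nR_1,T)|\le2\delta_n. \tag{8}$$

By exchangeability, (7), (8) and bounded convergence,

$$\mathrm E\,\hat{\mathcal B}_{n,T}(\alpha)=2\sqrt{1-1/n}\;\mathrm E\min(\sqrt n\hat R_1,T)\to2\,\mathrm E\int_0^Te^{-\pi c(U)t^2}dt .$$

As $T\to\infty$, the limit increases to $\mathrm E\,c(U)^{-1/2}$, which equals $\mathcal B(\alpha)$ by (2). Lemma 1(a) now gives $b_n(\alpha)\to\mathcal B(\alpha)$. $\square$

We can now prove consistency of the estimated direction.

**Theorem 3.3.** *There are signs $z_n\in\{-1,1\}$, depending on the sample, such that $z_n\hat\eta_n\to\eta_0$ almost surely, and hence in probability.*

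*Proof.* The case $p=1$ is trivial. For $p\ge2$, Theorem 3.1 gives $\mathcal B(\eta_0)<1$. Hence, almost surely, $\hat{\mathcal B}_n(\eta_0)<1$ for large $n$, and the maximizers of $\hat H_n$ are then the minimizers of $\hat{\mathcal B}_n$.

We first show that every deterministic sequence of directions satisfies

$$\alpha_n\to\alpha\ne\pm\eta_0\quad\Longrightarrow\quad b_n(\alpha_n)\to\mathcal B(\alpha). \tag{9}$$

Choose $\xi$ with $\alpha^\top\xi=1$ and $\eta_0^\top\xi=0$, and put $M_n=I+\xi(\alpha_n-\alpha)^\top$. Then

$$M_n\to I,\qquad \alpha^\top M_n=\alpha_n^\top,\qquad \eta_0^\top M_n=\eta_0^\top .$$

Let $f$ be the density of $X$. For large $n$, the vector $M_nX$ has density $f(M_n^{-1}x)/|\det M_n|$, which tends to $f$ in $L^1$. This convergence is clear for continuous, compactly supported $f$. It extends to all $f$ by approximation, because the change of variables is an $L^1$ isometry.

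By (3), the pairs $(\alpha_n^\top X,Y)$ and $(\alpha^\top X,Y)$ are the images of $(M_nX,\varepsilon)$ and $(X,\varepsilon)$ under the same map $(x,e)\mapsto(\alpha^\top x,g(\eta_0^\top x,e))$. The total variation distance $\tau_n$ between their laws therefore tends to zero.

Couple these two pairs so that they differ with probability $\tau_n$, and take $n$ independent copies of the coupling. Pass from one list to the other by replacing one pair at a time. The expected number of replacements is $n\tau_n$, and almost surely no intermediate list has ties. Lemma 1 gives

$$|b_n(\alpha_n)-b_n(\alpha)|\le16/T+64pT\tau_n .$$

Letting $n\to\infty$ and then $T\to\infty$, and using Theorem 3.2, proves (9). The same argument applies along subsequences.

Now fix an outcome for which the convergence in Lemma 2 holds. Suppose that $\hat\eta_n\to\alpha\ne\pm\eta_0$ along a subsequence. The functions $b_n$ are deterministic, so (9) applies to this sequence of vectors. Along the subsequence,

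$$\mathcal B(\alpha)=\lim b_n(\hat\eta_n)=\lim\hat{\mathcal B}_n(\hat\eta_n)\le\lim\hat{\mathcal B}_n(\eta_0)=\mathcal B(\eta_0),$$

which contradicts Theorem 3.1. Since the sphere is compact, the distance from $\hat\eta_n$ to $\{\eta_0,-\eta_0\}$ tends to zero. Choose $z_n$ so that $z_n\hat\eta_n^\top\eta_0\ge0$. $\square$

As in HKS, none of these results assumes independence between $\eta_0^\top X$ and the projections orthogonal to $\eta_0$.

## 4. Discussion

The identification theorem rests on the two expressions for the affinity in (1). Adding them turns the gap between any direction and the true one into the integral of a square. Case (i) never uses that the index is scalar. With matrices in place of $\alpha$ and $\eta_0$, the same identity shows that a projection minimizes the affinity exactly when its span contains the central subspace.

The consistency proof uses the geometry of planar ranks, and a multi-index version would require a different estimator. It gives no convergence rate. It also concerns the global optimizer, as does the theorem of HKS. Whether their simulated annealing and simplex search reaches that optimizer is a separate question.
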